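\documentclass{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\reg}{\mathrm{R}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{assumption}{Assumption}

\title{On the Best Prior for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling is asymptotically optimal for classical bandits, but it is widely believed to be unavoidably suboptimal when actions share information. We show that this failure is a property of the usual priors and not of the algorithm. Take any class of bandit models with finitely many actions and reward values, whose reward probabilities are bounded away from zero. We construct one countable prior with which unmodified Thompson Sampling attains the Graves--Lai lower bound at every regular model of the class. This covers finite, linear, Lipschitz and unimodal classes. The prior has the true model in its Kullback--Leibler support but gives it mass zero, and this cannot be avoided in general. With three actions, every prior that puts positive mass on the true model can be forced to miss the bound by an arbitrary factor. Moreover, a full-support prior on a finite class never attains a nonzero bound, even when the true model is drawn from that prior. For two actions, we determine exactly how the leading constant depends on such a prior in Bernoulli bandits. We also show that, at any given horizon, some prior comes within a factor of two of any given algorithm on all models at once.
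\end{abstract}

\section{Introduction}

The only tuning parameter of Thompson Sampling (TS) is its prior. Liu and Li~\cite{LL16} measured the quality of a prior by the mass $p$ that it gives to the true model. For two actions and two models, they found how the worst-case regret grows as $p$ falls. They asked what happens in structured problems, what happens on the logarithmic scale, and whether another algorithm can do better than TS. We approach these problems through one question: \emph{how well can Thompson Sampling do with the best possible prior?} This section fixes the setting and reviews earlier work.

\subsection{Thompson Sampling for Structured Bandits}

The actions are $\cA=\{1,\dots,K\}$, with $K\ge2$. A \emph{model} $\theta$ assigns to each action $i$ a finitely supported reward distribution $\nu_i(\theta)$ on $[0,1]$, with mass function $\ell_i(\theta)(\cdot)$ and mean $\mu_i(\theta)$. We write $a(\theta)$ for its optimal action of least index, and
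\[
\Delta_i(\theta)=\mu_{a(\theta)}(\theta)-\mu_i(\theta),\qquad D_i(\theta,\eta)=\KL(\nu_i(\theta),\nu_i(\eta)).
\]
In round $t$, a strategy $\pi$ uses the history $\cH_t$ to choose an action $I_t$, and receives a reward $X_t$. Under $\P^\theta$, successive plays of action $i$ return successive terms of an i.i.d.\ sequence with law $\nu_i(\theta)$, and these $K$ sequences are independent. If $N_i(T)$ counts the plays of $i$ in the first $T$ rounds, the regret is
\[
\reg_T(\theta,\pi)=\sum_{i}\Delta_i(\theta)\,\E^\theta N_i(T).
\]

A \emph{prior} $p_1$ is a probability distribution over models. The strategy $\TS(p_1)$~\cite{Tho33} draws $\theta_t$ from the posterior
\[
p_t(\mathrm{d}\eta)\;\propto\;p_1(\mathrm{d}\eta)\prod_{s<t}\ell_{I_s}(\eta)(X_s)
\]
and plays $I_t=a(\theta_t)$. We never modify this strategy.

A \emph{structured bandit} is a class $\Theta$ of models that is known to contain the true one. The prior is a design choice and need not be supported on $\Theta$. A strategy is \emph{uniformly good} if $\reg_T(\theta,\pi)=o(T^\epsilon)$ for all $\theta\in\Theta$ and $\epsilon>0$.

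Let $\Alt(i)=\{\eta\in\Theta:\Delta_i(\eta)>0\}$. If $\theta\in\Theta$ has a unique optimal action $a$, its set of \emph{confusing models} is
\[
C(\theta)=\{\eta\in\Alt(a):\nu_a(\eta)=\nu_a(\theta)\}.
\]
Graves and Lai~\cite{GL97} showed that every uniformly good strategy satisfies $\liminf_T\reg_T(\theta,\pi)/\log T\ge c(\theta)$, where
\begin{equation}\label{eq:gl}
c(\theta)=\inf\Big\{\sum_i x_i\Delta_i(\theta)\;:\;x\in\R_+^K,\ \sum_i x_iD_i(\theta,\eta)\ge1\ \text{ for all }\eta\in C(\theta)\Big\}.
\end{equation}
A proof in our setting follows Lemma~\ref{lem:change}.

\subsection{Related Work}

When the actions are unrelated, \eqref{eq:gl} is the Lai--Robbins constant~\cite{LR85}, and TS attains it with Beta or Dirichlet priors~\cite{KKM12,AG13,RH20}. Honda and Takemura~\cite{HT14} showed that for Gaussian rewards of unknown variance some standard priors attain it and others do not.

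For structured classes the known picture is less favorable. Gopalan, Mannor and Mansour~\cite{GMM14} proved a high-probability logarithmic bound for TS on finite classes, with a constant that is in general not the one in \eqref{eq:gl}. Russo and Van Roy~\cite{RV18} observed that TS neglects actions that are informative but unlikely to be optimal. Lattimore and Szepesv\'ari~\cite{LS17} concluded that optimism and TS can be arbitrarily far from \eqref{eq:gl} in linear bandits. The general algorithms that attain \eqref{eq:gl} are designed for that purpose. They typically combine a likelihood test with an explicit solution of the optimization problem~\cite{GL97,CMP17,DM23,WF23}.

Other authors improve posterior sampling by changing the algorithm. Zhang~\cite{Zha22} adds an optimistic term to the log-likelihood, and Xu and Zeevi~\cite{XZ23} optimize a new belief in every round. Simchowitz et al.~\cite{Sim21} keep the algorithm and bound the effect of a small error in the prior. Guha and Munagala~\cite{GM14} proved that, with two actions and a correct prior, TS plays a suboptimal action at most twice as often as any strategy, on average over the prior. Sellke and Valiant~\cite{SV26} proved the same factor for any number of independent arms.

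We know of no earlier result in which exact TS, with a fixed prior, attains \eqref{eq:gl} on general structured classes.

\section{Main Results}

We make one assumption throughout. It is the condition on likelihoods used in~\cite{GMM14}, but $\Theta$ may be infinite.

\begin{assumption}\label{ass}
There are a finite set $\cY\subset[0,1]$ with $|\cY|\ge2$ and a constant $\alpha>0$ such that every $\nu_i(\theta)$, $\theta\in\Theta$, is supported on $\cY$ and gives each point of $\cY$ mass at least $\alpha$.
\end{assumption}

We view $\Theta$ as a subset of $\R^{\cA\times\cY}$. A model $\theta\in\Theta$ is \emph{regular} if it has a unique optimal action $a$, and every $\eta$ in the closure of $\Alt(a)$ with $\nu_a(\eta)=\nu_a(\theta)$ lies in the closure of $C(\theta)$.

\begin{remark}
In a finite class, every model with a unique optimal action is regular. The same holds for a finite union of convex sets of Bernoulli bandits, apart from finitely many values of the optimal mean. This includes linear, Lipschitz, unimodal and sparse classes. Indeed, $\Alt(a)$ is then a finite union of convex sets $H$, and each $\mu_a(H)$ is an interval. Suppose that $\mu_a(\theta)$ is not an endpoint of this interval and that $\eta_k\in H$ converges to $\eta$ with $\mu_a(\eta)=\mu_a(\theta)$. Then $H$ has points with $\mu_a$ on either side of $\mu_a(\theta)$, and mixing $\eta_k$ with a vanishing amount of one of them puts it in $C(\theta)$.
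\end{remark}

Our main result is that a suitable prior makes TS asymptotically optimal on the whole class. It is proved in Section~\ref{sec:ub}.

\begin{theorem}\label{thm:opt}
For every class $\Theta$ there is a countably supported prior $p_1^\star$, independent of the horizon and of the true model, with the following properties.
\begin{description}
\item[(a)] For all $\theta\in\Theta$ and $\epsilon>0$, the set $\{\eta:\max_iD_i(\theta,\eta)<\epsilon\}$ has positive prior mass.
\item[(b)] For every $\theta\in\Theta$, $\reg_T(\theta,\TS(p_1^\star))=O(\log^2T)$.
\item[(c)] For every regular $\theta\in\Theta$,
\[
\lim_{T\to\infty}\frac{\reg_T(\theta,\TS(p_1^\star))}{\log T}=c(\theta).
\]
\end{description}
\end{theorem}

\begin{remark}
Property (a) is the usual support condition of Bayesian asymptotics. Nevertheless $p_1^\star(\Theta)=0$, because each model charged by $p_1^\star$ gives some probability to rewards in $[0,1]\setminus\cY$. Priors that deliberately avoid a hypothesis also appear in Bayesian testing~\cite{JR10}. Theorem~\ref{thm:opt} is an existence result: the lower-order terms are large, and we do not propose $p_1^\star$ for practical use.
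\end{remark}

The next two theorems show that more natural priors cannot do the same. Call a prior \emph{$\gamma$-thick at $\theta$} if $\liminf_{\epsilon\to0}\epsilon^{-\gamma}p_1(B_\epsilon)>0$, where
\[
B_\epsilon=\{\eta:\ \ell_i(\eta)(y)\ge(1-\epsilon)\ell_i(\theta)(y)\ \text{ for all }i\in\cA,\ y\in\cY\}.
\]
A prior with an atom at $\theta$ is $0$-thick. A density on a smooth $k$-parameter family that is bounded below near $\theta$ is $k$-thick. Thickness does not restrict the rest of the prior.

\begin{theorem}\label{thm:thick}
Let $\theta\in\Theta$ have a unique optimal action $a$. If $p_1$ is $\gamma$-thick at $\theta$ and $\TS(p_1)$ is uniformly good, then
\[
\liminf_{T\to\infty}\frac{\reg_T(\theta,\TS(p_1))}{\log T}\ge c_\gamma(\theta),
\]
where $c_\gamma(\theta)$ is the value of \eqref{eq:gl} under the additional constraints $x_i\le(1+\gamma)/(2\Delta_i(\theta)^2)$ for $i\ne a$. For all $\gamma\ge0$ and $M>0$, there is a Bernoulli class with three actions and two models in which $c_\gamma(\theta)\ge Mc(\theta)>0$ for one of the models.
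\end{theorem}

Priors that live on the class itself lose in every nontrivial finite problem, for a different reason.

\begin{theorem}\label{thm:exact}
Let $\Theta$ be finite, let each of its models have a unique optimal action, and let $p_1$ be a prior on $\Theta$ with full support.
\begin{description}
\item[(a)] If $r$ is the ratio of the smallest to the largest positive gap in $\Theta$, then
\[
\liminf_{T\to\infty}\frac1{\log T}\sum_\theta p_1(\theta)\reg_T(\theta,\TS(p_1))\ \ge\ (1+r)\sum_\theta p_1(\theta)c(\theta).
\]
\item[(b)] Suppose that $K=2$ and $\cY=\{0,1\}$, and write $\Delta(\theta)$ for the positive gap of $\theta$. When $C(\eta)\ne\emptyset$, let $\eta^\sharp$ be the element of $C(\eta)$ that minimizes $D_b(\eta,\cdot)$, where $b\ne a(\eta)$, and let $D^\sharp(\eta)$ be the minimum. Then for every $\theta\in\Theta$,
\[
\lim_{T\to\infty}\frac{\reg_T(\theta,\TS(p_1))}{\log T}
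=c(\theta)+\frac{\Delta(\theta)}{p_1(\theta)}\sum_{\eta:\,\eta^\sharp=\theta}\frac{p_1(\eta)}{D^\sharp(\eta)}.
\]
\end{description}
\end{theorem}

\begin{remark}
Suppose that the true model really is drawn from $p_1$ and that $c$ is not identically zero. By Theorems~\ref{thm:opt} and~\ref{thm:exact}(a), TS eventually has smaller Bayes regret with $p_1^\star$ than with the correct prior $p_1$.
\end{remark}

With only two actions, the loss from staying inside the class is bounded, even in finite time.

\begin{theorem}\label{thm:two}
Let $K=2$ and let $\Theta$ be finite. For every horizon $T$ and every strategy $\pi$, there is a prior $p_1$ on $\Theta$ such that
\[
\reg_T(\theta,\TS(p_1))\le2\,\reg_T(\theta,\pi)\qquad\text{for all }\theta\in\Theta.
\]
\end{theorem}

\subsection{Comparison to Previous Results}

Theorems~\ref{thm:opt} and~\ref{thm:thick} mark the scope of the negative results in~\cite{LS17,RV18}. The phenomenon found there persists for every thick prior, including priors that charge models outside the class. It disappears for a suitable thin prior. Thus no uniformly good algorithm has a better leading constant than $\TS(p_1^\star)$ at any regular model. Theorem~\ref{thm:opt} does not require the solution of \eqref{eq:gl} to be unique, as the analysis in~\cite{CMP17} does.

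Theorem~\ref{thm:exact}(b) supplies the problem-dependent result requested in~\cite{LL16}, for two Bernoulli actions and any finite number of models. In the poor-prior example of that paper, the means are $\theta=(\frac12+\Delta,\frac12)$ and $\eta=(\frac12-\Delta,\frac12)$, and $\theta$ has prior mass $p$. We obtain
\[
\reg_T(\theta,\TS(p_1))\sim\frac{1-p}{p}\cdot\frac{\Delta\log T}{D_1(\eta,\theta)},
\]
although $c(\theta)=0$. The prior odds therefore enter the leading term. The high-probability bound of~\cite{GMM14} cannot show this, because the term comes from rare runs with very large regret. Heavy tails of this kind are studied in~\cite{FG24}.

Liu and Li conjectured that no algorithm improves on the worst-case bounds of TS, in particular for two actions and two models. Theorem~\ref{thm:two} gives a model-by-model form of this statement for all finite two-action classes, with the prior chosen to suit the competitor. It turns the prior-averaged inequality of~\cite{GM14} into a frequentist one.

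\section{Preliminaries}

This section establishes two properties of TS. The first says that a prior can make the posterior sample reveal the reward counts, and then act on them. The second relates the behavior of TS under two different true models.

\subsection{A Prior That Reads the Counts}

Let $d=K|\cY|$. A \emph{table} is an array $m=(m_{iy})_{i\in\cA,y\in\cY}$ of positive integers. Put $m_i=\sum_ym_{iy}$ and $|m|=\sum_im_i$. Let $\hat\nu_i(m)$ be the distribution $y\mapsto m_{iy}/m_i$, and let $\hat\mu_i(m)$ be its mean. The history before round $t$ defines the table
\[
n^t_{iy}=1+\#\{s<t:I_s=i,\ X_s=y\},\qquad |n^t|=t-1+d.
\]
For a table $m$, define
\[
S(m)=\sum_{i,y}m_{iy}^{1/3},\qquad g_{iy}(m)=\tfrac23S(m)\,m_{iy}^{-2/3},\qquad w_{iy}(m)=\frac{m_{iy}}{m_i}\,e^{-g_{iy}(m)},
\]
and choose $u(m)\in(0,1/|m|)$ so that neither $u(m)$ nor $1-u(m)$ is in $\cY$.

For $J\in\cA$, the model $\eta_{m,J}$ is defined as follows. Action $i$ pays $y\in\cY$ with probability $w_{iy}(m)$. With the remaining probability, it pays $1-u(m)$ if $i=J$ and $u(m)$ if $i\ne J$.

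A \emph{rule} $\rho$ assigns a distribution $\rho(m)$ on $\cA$ to every table. It defines the prior
\begin{equation}\label{eq:prior}
p_1^\rho(\eta_{m,J})\ \propto\ \rho_J(m)\,e^{-S(m)^2/3}\prod_{i,y}w_{iy}(m).
\end{equation}
The weights are summable, since $w_{iy}\le1$ and $S(m)^2\ge\sum_{i,y}m_{iy}^{2/3}$. We write $(m^t,J_t)$ for the index of the model drawn by $\TS(p_1^\rho)$ in round $t$, and call $J_t$ the \emph{proposal}.

\begin{lemma}\label{lem:read}
Condition on any past with rewards in $\cY$. Given $m^t$, the proposal $J_t$ has law $\rho(m^t)$. Moreover, with probability at least $1-(6^4t^{6/7})^d\exp(-t^{1/21}/6)$,
\begin{equation}\label{eq:G1}
\big|(n^t_{iy}/m^t_{iy})^{1/3}-1\big|\le t^{-1/7}\qquad\text{for all }i,y.
\end{equation}
\end{lemma}

\begin{proof}
The likelihood of rewards in $\cY$ does not depend on $J$, which gives the first claim. Write $n=n^t$, and let $j,k$ range over the pairs $(i,y)$. The posterior probability of $m$ is proportional to
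\[
Q(m)=\exp\Big(-\tfrac13S(m)^2-\sum_jg_j(m)n_j\Big)\prod_{i,y}\Big(\frac{m_{iy}}{m_i}\Big)^{n_{iy}}.
\]
The product is largest at $m=n$, and at $m=n$ the exponent equals $-S(n)^2$. So the posterior probability of $m$ is at most $Q(m)/Q(n)\le e^{-\beta(m)}$, where, with $r_j=(n_j/m_j)^{1/3}$,
\begin{align*}
\beta(m)&=\tfrac13S(m)^2+\sum_jg_j(m)n_j-S(n)^2\\
&=\tfrac13\sum_{j,k}(m_jm_k)^{1/3}\big(1+r_j^3+r_k^3-3r_jr_k\big).
\end{align*}
For $x,z\ge0$,
\[
1+x^3+z^3-3xz=\tfrac12(1+x+z)\big[(1-x)^2+(1-z)^2+(x-z)^2\big]\ge\tfrac12(1+z)(1-x)^2.
\]
Since $m_k^{1/3}(1+r_k)=m_k^{1/3}+n_k^{1/3}$ and $m_j\ge1$, it follows that
\[
\beta(m)\ge\tfrac16\big(S(m)+S(n)\big)\max_j(1-r_j)^2.
\]
Put $\sigma=t^{-2/7}/6$. The tables that violate \eqref{eq:G1} have total posterior probability at most
\[
e^{-\sigma S(n)}\Big(\sum_{l\ge1}e^{-\sigma l^{1/3}}\Big)^d\le e^{-\sigma t^{1/3}}\,(6/\sigma^3)^d,
\]
where we used $S(n)\ge|n|^{1/3}\ge t^{1/3}$. This is the stated bound. \qed
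\end{proof}

Fix the true model $\theta\in\Theta$. Call round $t$ \emph{good} if $t\ge t_0$, \eqref{eq:G1} holds, and
\begin{equation}\label{eq:G2}
\|\hat\nu_i(n^t)-\nu_i(\theta)\|_\infty\le2\sqrt{\log t/n_i^t}\qquad\text{for all }i.
\end{equation}
Here $t_0$ is a sufficiently large constant that depends on $\theta$ but not on the horizon. Whether a round is good is decided before $J_t$ is drawn.

In a good round, $m^t_{iy}=n^t_{iy}(1+O(t^{-1/7}))$. We will use three consequences without further comment. First, $\log|m^t|=\log t+o(1)$. Second, $\hat\nu_i(m^t)=\hat\nu_i(n^t)+O(t^{-1/7})$. Third, row $i$ is the same in the two tables whenever $\min(m_i^t,n_i^t)\le\log^4t$, because the entries are integers.

\begin{lemma}\label{lem:act}
Round $t$ fails to be good with probability $O(t^{-3})$. In every good round, $\Delta_{I_t}(\theta)\le\Delta_{J_t}(\theta)$. If in addition $n^t_{J_t}\le t^{1/4}$, then $I_t=J_t$.
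\end{lemma}

\begin{proof}
By Hoeffding's inequality, the number of occurrences of $y$ among the first $N$ rewards of action $i$ differs from its mean by more than $\sqrt{2N\log t}$ with probability at most $2t^{-4}$. Take a union bound over $i$, $y$ and $N<t$. The added ones in $n^t$ contribute an error of at most $|\cY|/n_i^t\le\sqrt{|\cY|/n_i^t}$. So \eqref{eq:G2} fails with probability $O(t^{-3})$, and Lemma~\ref{lem:read} gives the first claim.

In a good round, call action $i$ \emph{light} if $n_i^t\le t^{1/4}$ and \emph{heavy} otherwise. A light action has $g_{iy}(m^t)\ge t^{1/6}/3$ for all $y$. Its mean in the sampled model is therefore $1-o(1)$ if $i=J_t$, and $o(1)$ otherwise.

A heavy action has $\hat\mu_i(m^t)=\mu_i(\theta)+o(1)$ by \eqref{eq:G2}. Its sampled distribution is obtained from $\hat\nu_i(m^t)$ by moving mass to $1-u(m^t)$ or to $u(m^t)$. Its sampled mean is therefore at least $\mu_i(\theta)-o(1)$ if $i=J_t$, and at most $\mu_i(\theta)+o(1)$ otherwise.

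All true means lie strictly between $0$ and $1$. Hence a light proposal beats every other action. A heavy proposal beats every light action and every heavy action with a smaller true mean. \qed
\end{proof}

\subsection{Reciprocity}

In this subsection $\Theta$ and $p_1$ are as in Theorem~\ref{thm:exact}. Let $M_T(\eta)=\#\{t\le T:\theta_t=\eta\}$. For two models with $a(\theta)\ne a(\eta)$, define the symmetric quantities
\[
z_t=\frac{p_t(\theta)p_t(\eta)}{p_t(\theta)+p_t(\eta)},\qquad Z_T=Z_T(\theta,\eta)=\sum_{t\le T}z_t.
\]

\begin{lemma}[Reciprocity]\label{lem:recip}
\begin{description}
\item[(a)] $\E^\theta M_T(\eta)=\E^\theta Z_T+\dfrac{p_1(\eta)}{p_1(\theta)}\,\E^\eta Z_T$.
\item[(b)] Under $\P^\theta$, the sequence $(Z_T/\log T)_{T\ge2}$ is uniformly integrable and almost surely bounded.
\item[(c)] Under $\P^\theta$, almost surely, both $M_T(\eta)$ and $\sum_{t\le T}p_t(\eta)$ equal $Z_T+o(\log T)$.
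\end{description}
\end{lemma}

Thus the mean number of draws of $\eta$ under $\theta$ has two parts. One is the typical number of such draws. The other is the typical number of draws of $\theta$ under $\eta$, multiplied by the prior odds.

\begin{proof}
Let $\xi_t=\sqrt{p_t(\eta)/p_t(\theta)}$. On $\cH_t$, the density of $\P^\eta$ with respect to $\P^\theta$ is $\xi_t^2/\xi_1^2$. Since $p_t(\eta)=z_t(1+\xi_t^2)$, taking expectations and summing gives (a).

The two models differ on at least one of the actions $a(\theta)$ and $a(\eta)$. Let $1-h<1$ be their Hellinger affinity on such an action. That action is played with probability at least $z_t$, so
\[
\E^\theta[\xi_{t+1}\mid\cH_t]\le\xi_t(1-hz_t).
\]
Hence $\xi_te^{hZ_{t-1}}$ is a nonnegative supermartingale. Also $e^{hz_t}-1\le2z_t\le2\xi_t$. Therefore
\[
\E^\theta e^{hZ_T}=1+\sum_{t\le T}\E^\theta\big[e^{hZ_{t-1}}(e^{hz_t}-1)\big]\le1+2T\xi_1.
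\]
Markov's inequality and the Borel--Cantelli lemma give (b).

The supermartingale is almost surely bounded. So $\xi_t$ is bounded, and $\xi_t\to0$ whenever $Z_T\to\infty$. Consequently $Z_T$ and $\sum_{t\le T}p_t(\eta)$ either both stay bounded or have ratio tending to one. By L\'evy's conditional Borel--Cantelli lemma, the same holds for $\sum_{t\le T}p_t(\eta)$ and $M_T(\eta)$. Together with (b), this proves (c). \qed
\end{proof}

\section{Upper Bounds}\label{sec:ub}

By Lemmas~\ref{lem:read} and~\ref{lem:act}, it remains to find an optimal rule that sees only a slightly inaccurate table, and that tolerates the replacement of a heavy proposal. Our rule follows the test-or-explore pattern of~\cite{GL97,CMP17}, with randomized exploration as in Chernoff's sequential design~\cite{Che59}.

Given a table $m$, let $\lambda=\log|m|$, let $\hat a$ maximize $\hat\mu_i(m)$, and let $\hat\Delta_i=\hat\mu_{\hat a}(m)-\hat\mu_i(m)$. For $x\in\R_+^K$, put
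\[
F_m(x)=\inf_{\eta\in\Alt(\hat a)}\ \sum_ix_i\Big[\KL\big(\hat\nu_i(m),\nu_i(\eta)\big)-\frac1\lambda\Big]_+,
\]
with $\inf\emptyset=\infty$. When $F_m$ is finite, it is nondecreasing, positively homogeneous, superadditive, and $\log(1/\alpha)$-Lipschitz in the $\ell_1$ norm. The first applicable case below defines $\rho(m)$.
\begin{description}
\item[(A)] If $\min_im_i<\lambda^{1/2}$, propose an action with the smallest $m_i$.
\item[(B)] If $\min_im_i\ge\lambda^{3/2}$, or if $F_m(m_1,\dots,m_K)\ge\lambda+\lambda^{1/2}$, propose $\hat a$.
\item[(C)] Otherwise, let $\rho(m)$ maximize $F_m(x)/(\hat\Delta\cdot x+1/\lambda)$ over the probability vectors $x$ whose entries are all at least $1/(K\log(e+\lambda))$.
\end{description}
We take $p_1^\star=p_1^\rho$. The \emph{type} of round $t$ is the case that applies to $m^t$. In the next three propositions $\theta\in\Theta$ is fixed and $L=\log T$. Implicit constants may depend on $\theta$ and $\Theta$. Note that $\lambda\le L+1$ in every good round $t\le T$.

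\begin{proposition}\label{prop:AB}
The rounds up to $T$ that are not good, or are of type (A) or (B), contribute $O(\sqrt L)$ to the regret.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:act}, rounds that are not good contribute $O(1)$. In a good round of type (A), the proposal is light, so it is played. It also has $n^t_{J_t}<\sqrt{L+1}$. There are therefore at most $K\sqrt{L+1}$ such rounds.

In a good round of type (B), Lemma~\ref{lem:act} shows that there is no regret unless $\hat a$ is suboptimal. If $\min_im^t_i\ge\lambda^{3/2}$, then \eqref{eq:G2} makes all empirical means accurate to $O(\log^{-1/4}t)$, so $\hat a$ is optimal. It remains to consider the case in which the test is passed and $\theta\in\Alt(\hat a)$. Then
\[
\sum_im^t_i\Big[\KL\big(\hat\nu_i(m^t),\nu_i(\theta)\big)-\frac1\lambda\Big]_+\ge\lambda+\lambda^{1/2}.
\]
If $n_i^t>\log^4t$, then \eqref{eq:G2} and $\KL\le\chi^2$ show that the divergence is $O(\log^{-3}t)$, so the $i$th term vanishes. The remaining rows, indexed by a set $\mathcal I$, are the same in $m^t$ and $n^t$. Hence
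\begin{equation}\label{eq:dev}
\sum_{i\in\mathcal I}n^t_i\,\KL\big(\hat\nu_i(n^t),\nu_i(\theta)\big)\ge\log t+\sqrt{\log t}-1.
\end{equation}

Fix a possible row $(n_{iy})_{y\in\cY}$. By the method of types, the first $n_i$ rewards of action $i$ have these counts with probability at most $\exp(-n_i\KL(\hat\nu_i(n),\nu_i(\theta)))$. The probability that the first $n_i-|\cY|$ rewards have counts $(n_{iy}-1)_y$ is at most $\alpha^{-|\cY|}$ times this bound, as one sees by appending one copy of each $y$. Different actions are independent, and there are at most $2^K(\log t)^{4d}$ choices of $\mathcal I$ and its rows. So \eqref{eq:dev} has probability $O\big(t^{-1}e^{-\sqrt{\log t}}(\log t)^{4d}\big)$, which is summable in $t$. \qed
\end{proof}

Let $\cE_T$ be the set of good rounds of type (C) up to time $T$.

\begin{proposition}\label{prop:crude}
$\big(\E^\theta|\cE_T|^2\big)^{1/2}=O(L^{3/2}\log L)$.
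\end{proposition}

\begin{proof}
Let $\kappa=1/(K\log(e+L+1))$. Call a round of $\cE_T$ a success if its proposal has the smallest $m_i^t$. Given the past and $m^t$, a success has probability at least $\kappa$. In a success, the proposal is light, is played, and has $n^t_{J_t}<(L+1)^{3/2}$. So there are at most $k=K\lceil(L+1)^{3/2}\rceil$ successes. Thus $|\cE_T|$ is stochastically dominated by a sum of $k+1$ independent geometric variables of mean $1/\kappa$. \qed
\end{proof}

\begin{proposition}\label{prop:C}
If $\theta$ is regular and $c'>c(\theta)$, the rounds of $\cE_T$ contribute at most $c'L+o(L)$ to the regret.
\end{proposition}

\begin{proof}
Write $a=a(\theta)$, $\Delta=(\Delta_i(\theta))_i$ and $\rho^t=\rho(m^t)$. The proof has four steps.

\smallskip\noindent\textbf{Step One:} We discard early rounds and atypical runs. Let $T_0=\lceil e^{\sqrt L}\rceil$ and $\cE=\cE_T\setminus\cE_{T_0}$. Proposition~\ref{prop:crude} gives $\E^\theta|\cE_{T_0}|=O(L^{3/4}\log L)=o(L)$. Let $\Omega$ be the event that
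\begin{itemize}
\item $|\cE_T|\le T_0^{1/4}$, and
\item for every $i$ and every $N\ge L^{1/4}/2$, the empirical distribution of the first $N$ rewards of action $i$ is within $L^{-1/16}$ of $\nu_i(\theta)$ in the supremum norm.
\end{itemize}
By the inequalities of Markov and Hoeffding, $\P^\theta(\Omega^c)$ decays faster than any power of $L$. Proposition~\ref{prop:crude} and Cauchy--Schwarz give $\E^\theta[|\cE|;\Omega^c]=o(L)$. By Lemmas~\ref{lem:read} and~\ref{lem:act}, the regret from $\cE$ is at most $\E^\theta\sum_{t\in\cE}\Delta\cdot\rho^t$. So it suffices to bound this sum on $\Omega$.

In a round of $\cE$, case (A) does not apply, so every action has been played at least $L^{1/4}/2$ times when $T$ is large. On $\Omega$ we therefore have
\begin{equation}\label{eq:acc}
\hat\nu_i(m^t)=\nu_i(\theta)+O(L^{-1/16})\quad\text{and}\quad\hat a=a\qquad\text{for all }t\in\cE.
\end{equation}
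If $\Alt(a)=\emptyset$, the test in (B) would then be passed, so $\cE$ is empty on $\Omega$. Assume from now on that $\Alt(a)\ne\emptyset$, and let
\[
F(x)=\inf_{\eta\in\Alt(a)}\sum_ix_iD_i(\theta,\eta).
\]

\smallskip\noindent\textbf{Step Two:} We find a probability vector $x^*$ with positive entries such that $F(x^*)>\Delta\cdot x^*/c'$. By \eqref{eq:gl}, there are $\epsilon>0$ and positive numbers $(x_i)_{i\ne a}$ with $\sum_{i\ne a}x_i\Delta_i<c'$ and
\[
\sum_{i\ne a}x_iD_i(\theta,\eta)\ge1+\epsilon
\]
on $C(\theta)$. By continuity, the inequality also holds on the closure of $C(\theta)$.

We claim that $F(x)\ge1$ when $x_a$ is large enough. Otherwise there are $\eta_k\in\Alt(a)$ with $kD_a(\theta,\eta_k)+\sum_{i\ne a}x_iD_i(\theta,\eta_k)<1$ for every $k$. A subsequential limit $\eta$ has $\nu_a(\eta)=\nu_a(\theta)$ and $\sum_{i\ne a}x_iD_i(\theta,\eta)\le1$. By regularity, $\eta$ is in the closure of $C(\theta)$, a contradiction. Take $x^*=x/\|x\|_1$.

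\smallskip\noindent\textbf{Step Three:} We show that, on $\Omega$ and for large $T$,
\begin{equation}\label{eq:rate}
\Delta\cdot\rho^s\le c'\,F_{m^t}(\rho^s)\qquad\text{for all }s,t\in\cE.
\end{equation}
By Assumption~\ref{ass}, $\KL(\cdot,\nu_i(\eta))$ is Lipschitz near $\nu_i(\theta)$, uniformly over $\eta\in\Theta$. Also $1/\lambda=O(L^{-1/2})$ in every round of $\cE$. So \eqref{eq:acc} gives, uniformly over these rounds and over probability vectors $x$,
\[
F_{m^t}(x)=F(x)+O(L^{-1/16}),\qquad\hat\Delta\cdot x+1/\lambda=\Delta\cdot x+O(L^{-1/16}).
\]
For the vectors allowed in (C), $F(x)$ is bounded and $1/(\Delta\cdot x)=O(\log L)$. Hence the objective in (C) is $F(x)/(\Delta\cdot x)+o(1)$, uniformly. Since $x^*$ is allowed when $T$ is large,
\[
\frac{F_{m^t}(\rho^s)}{\Delta\cdot\rho^s}=\frac{F(\rho^s)}{\Delta\cdot\rho^s}+o(1)\ge\frac{F(x^*)}{\Delta\cdot x^*}-o(1).
\]
Step Two now gives \eqref{eq:rate}.

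\smallskip\noindent\textbf{Step Four:} We use the failure of the test in the last round $\tau$ of $\cE$; if $\cE$ is empty there is nothing to bound. With $e_i$ the $i$th unit vector, let
\[
x=\sum_{s\in\cE,\,s<\tau}\rho^s,\qquad v=\sum_{s\in\cE,\,s<\tau}e_{J_s},\qquad
W=\max_{t\le T}\Big\|\sum_{s\in\cE,\,s\le t}(e_{J_s}-\rho^s)\Big\|_1.
\]
On $\Omega$ we have $v_i\le n_i^\tau$ for every $i$. This is clear if every proposal counted by $v_i$ was played. If one of them was not played, Lemma~\ref{lem:act} gives $n_i^\tau>T_0^{1/4}\ge|\cE|\ge v_i$. It follows that $v_i\le(1+o(1))m_i^\tau$. Since round $\tau$ is not of type (B),
\[
F_{m^\tau}(v)\le(1+o(1))\,F_{m^\tau}(m_1^\tau,\dots,m_K^\tau)\le L+o(L).
\]
By \eqref{eq:rate}, superadditivity and the Lipschitz property,
\[
\sum_{s\in\cE}\Delta\cdot\rho^s\le1+c'F_{m^\tau}(x)\le c'L+o(L)+c'\log(1/\alpha)\,W\qquad\text{on }\Omega,
\]
with a deterministic $o(L)$ term. The sum inside $W$ is a martingale. Doob's $L^2$ inequality, applied to each coordinate, and Proposition~\ref{prop:crude} give $\E^\theta W\le2\sqrt{K\,\E^\theta|\cE|}=o(L)$. \qed
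\end{proof}

\begin{proof}[of Theorem~\ref{thm:opt}]
For (a), take $m_{iy}=\lceil k\,\ell_i(\theta)(y)\rceil$ and any $J$ with $\rho_J(m)>0$. As $k\to\infty$ we have $g_{iy}(m)=O(k^{-1/3})$, so $w_{iy}(m)\to\ell_i(\theta)(y)$ and $D_i(\theta,\eta_{m,J})\to0$. Each of these models has positive mass in \eqref{eq:prior}.

Propositions~\ref{prop:AB} and~\ref{prop:crude} give (b). Propositions~\ref{prop:AB} and~\ref{prop:C}, with $c'\downarrow c(\theta)$, give the upper bound in (c). By (b) the strategy is uniformly good, so the Graves--Lai bound gives the matching lower bound. \qed
\end{proof}

We turn to the finite-time result. Its first step is the inequality of Guha and Munagala~\cite{GM14}. We include a proof for correlated priors, using the exchange argument in the appendix of~\cite{LL16}.

\begin{proof}[of Theorem~\ref{thm:two}]
Call a play of the action other than $a(\theta)$ an \emph{error}. With two actions, the regret under $\theta$ is a fixed multiple of the expected number of errors, so it is enough to compare errors.

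\smallskip\noindent\textbf{Step One:} Fix $\theta$, let $a=a(\theta)$, and let $b$ be the other action. Suppose that the first action is forced and TS runs afterwards. We claim that, for every prior and horizon, forcing $a$ gives no more expected errors than forcing $b$. This is clear for one round. For more rounds, the induction hypothesis shows that the forced opening $(a)$ is at least as good as $(a,b)$, and that $(b,a)$ is at least as good as $(b)$. The openings $(a,b)$ and $(b,a)$ make one error each and lead to the same law of the posterior. This proves the claim.

Now draw $\theta$ from a prior $p$ on $\Theta$, and let $q_i=p(a(\theta)=i)$. Given the history, $a(\theta)$ and the action of $\TS(p)$ are independent and identically distributed. So the expected number of errors on the event $\{a(\theta)=1\}$ equals that on $\{a(\theta)=2\}$. Call this common value $V_T(p)$. Let $v_i$ be the mean of $V_{T-1}$ at the posterior after one play of $i$.

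Averaging the claim over the models with $a(\theta)=2$ gives $v_2\le q_2+v_1$. Hence
\[
V_T(p)=q_1q_2+q_1v_1+q_2v_2\le q_2+v_1,
\]
and symmetrically $V_T(p)\le q_1+v_2$. Playing action $1$ is an error with probability $q_2$, and playing action $2$ is an error with probability $q_1$. By induction on $T$, every strategy makes at least $V_T(p)$ errors on average over $p$. The strategy $\TS(p)$ makes $2V_T(p)$.

\smallskip\noindent\textbf{Step Two:} Let $f_\theta(p)$ be the expected number of errors of $\TS(p)$ under $\theta$, minus twice that of $\pi$. By Assumption~\ref{ass}, $f_\theta$ is continuous on the closed simplex of priors. Step One says that $\sum_\theta p(\theta)f_\theta(p)\le0$ for every $p$.

As in Nash's existence proof~\cite{Nas51}, Brouwer's theorem gives a fixed point $p_1$ of the map
\[
p(\theta)\mapsto\frac{p(\theta)+[f_\theta(p)]_+}{1+\sum_\eta[f_\eta(p)]_+}.
\]
At this point, $[f_\theta(p_1)]_+=p_1(\theta)\sum_\eta[f_\eta(p_1)]_+$ for all $\theta$. If the sum were positive, $f_\theta(p_1)$ would be positive on the support of $p_1$, contradicting Step One. So $f_\theta(p_1)\le0$ for all $\theta\in\Theta$. \qed
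\end{proof}

\section{Lower Bounds}

Both lower bounds use the change-of-measure argument of Lai and Robbins~\cite{LR85}, in a form that controls typical runs.

\begin{lemma}\label{lem:change}
Let a strategy be uniformly good, let $\theta\in\Theta$ have a unique optimal action $a$, and let $\eta\in C(\theta)$. For every $\epsilon>0$,
\[
\P^\theta\Big(\sum_iN_i(T)D_i(\theta,\eta)\le(1-\epsilon)\log T\Big)\to0.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_T$ be the log-likelihood ratio of $\theta$ against $\eta$ after $T$ rounds. On the stated event, every action that contributes to $\Lambda_T$ has been played $O(\log T)$ times. By the strong law of large numbers, the event then implies $\Lambda_T\le(1-\epsilon/2)\log T$, outside a set of vanishing probability. Finally,
\[
\P^\theta\big(\Lambda_T\le(1-\tfrac\epsilon2)\log T\big)\le\P^\theta\big(N_a(T)<\tfrac T2\big)+T^{1-\epsilon/2}\,\P^\eta\big(N_a(T)\ge\tfrac T2\big).
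\]
By uniform goodness and Markov's inequality, both probabilities on the right are at most $T^{-1+o(1)}$. \qed
\end{proof}

In particular, every finite limit point of $(\E^\theta N_i(T)/\log T)_{i\ne a}$ is feasible in \eqref{eq:gl}. This is the Graves--Lai bound.

\begin{proof}[of Theorem~\ref{thm:thick}]
We first show that, $\P^\theta$-almost surely,
\begin{equation}\label{eq:cap}
\limsup_{T\to\infty}\frac{N_i(T)}{\log T}\le\frac{1+\gamma}{2\Delta_i(\theta)^2}\qquad\text{for all }i\ne a.
\end{equation}
Uniform goodness and the Borel--Cantelli lemma along powers of two give $N_a(t)\ge t/4$ for all large $t$.

In round $t$, abbreviate $N_b=N_b(t-1)$. Let $\bar\nu_b$ and $\bar\mu_b$ be the ordinary empirical distribution and mean of action $b$. The likelihood ratio $\mathcal L_t(\eta)$ of a model $\eta$ against $\theta$ satisfies
\[
\log\mathcal L_t(\eta)=\sum_bN_b\KL(\bar\nu_b,\nu_b(\theta))-\sum_bN_b\KL(\bar\nu_b,\nu_b(\eta)).
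\]
The first sum is $O(\log\log t)$ almost surely, by $\KL\le\chi^2$ and the law of the iterated logarithm. If $a(\eta)=i$, then $\mu_i(\eta)\ge\mu_a(\eta)$. By Pinsker's inequality, the second sum is then at least
\[
2N_a(\bar\mu_a-\mu_a(\eta))^2+2N_i(\bar\mu_i-\mu_i(\eta))^2\ge\frac{2[\bar\mu_a-\bar\mu_i]_+^2}{1/N_a+1/N_i}.
\]
Thickness bounds the normalizing constant of the posterior from below:
\[
\int\mathcal L_t\,\mathrm{d}p_1\ge(1-1/t)^{t-1}p_1(B_{1/t})\ge t^{-\gamma-o(1)}.
\]

Choose $x$ and $\epsilon>0$ with $2x\Delta_i(\theta)^2>1+\gamma+\epsilon$. By the last three displays, almost surely, $\P^\theta(I_t=i\mid\cH_t)\le t^{-1-\epsilon}$ for all large $t$ with $N_i\ge x\log t$. By the Borel--Cantelli lemma, action $i$ is played only finitely often in rounds where its conditional probability is this small. This proves \eqref{eq:cap}.

For $i\ne a$, let $Y_i(T)$ be the minimum of $N_i(T)/\log T$ and the right-hand side of \eqref{eq:cap}. By \eqref{eq:cap} and Lemma~\ref{lem:change}, every limit point of $\E^\theta Y(T)$ is feasible for the program that defines $c_\gamma(\theta)$. The regret divided by $\log T$ is at least $\sum_{i\ne a}\Delta_i(\theta)\E^\theta Y_i(T)$, which proves the first claim.

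For the second, we use an informative action in the manner of~\cite{LS17,RV18}. Take the two Bernoulli models with means
\[
\theta=\big(\tfrac34,\ \tfrac34-\epsilon,\ \tfrac14\big),\qquad\eta=\big(\tfrac34,\ \tfrac34+\epsilon,\ \tfrac14+\delta\big),
\]
where $0<\epsilon,\delta<1/8$, and write $D_i=D_i(\theta,\eta)$. Fix $\delta$ so small that $2(1+\gamma)D_3\le1/2$. The additional constraint $x_3\le2(1+\gamma)$ then forces $x_2D_2\ge1/2$. Hence $c_\gamma(\theta)\ge\epsilon/(2D_2)$, which tends to infinity as $\epsilon\to0$ because $D_2=O(\epsilon^2)$. On the other hand, exploring only the third action shows that $0<c(\theta)\le1/(2D_3)$ for every $\epsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
\textbf{(a)} By Lemma~\ref{lem:recip}(a,b), the regret of $\TS(p_1)$ is $O(\log T)$ under every model, so the strategy is uniformly good. In the sums below, $(\theta,\eta)$ ranges over ordered pairs with different optimal actions. By Lemma~\ref{lem:recip}(a) and the symmetry of $Z_T$,
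\begin{align*}
\sum_\theta p_1(\theta)\reg_T(\theta,\TS(p_1))
&=\sum_{\theta,\eta}p_1(\theta)\big(\Delta_{a(\eta)}(\theta)+\Delta_{a(\theta)}(\eta)\big)\E^\theta Z_T(\theta,\eta)\\
&\ge(1+r)\sum_\theta p_1(\theta)\,\E^\theta\sum_\eta\Delta_{a(\eta)}(\theta)Z_T(\theta,\eta).
\end{align*}
By Lemma~\ref{lem:recip}(c), the inner sum is almost surely $\sum_i\Delta_i(\theta)N_i(T)+o(\log T)$. Since $C(\theta)$ is finite, Lemma~\ref{lem:change} shows that the vector with entries $N_i(T)/((1-\epsilon)\log T)$ is feasible in \eqref{eq:gl} with probability tending to one. The inner sum is nonnegative, so its expectation is at least $(c(\theta)-o(1))\log T$.

\smallskip\noindent\textbf{(b)} Fix $\theta$, let $a=a(\theta)$, and let $b$ be the other action. The models in $C(\theta)$ have distinct means on $b$, all larger than $\mu_b(\theta)$. So $\theta^\sharp$ is unique when $C(\theta)\ne\emptyset$, and then $c(\theta)=\Delta(\theta)/D^\sharp(\theta)$.

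We argue $\P^\theta$-almost surely. Lemma~\ref{lem:recip} gives $N_b(t)=O(\log t)$. A model $\eta\notin C(\theta)$ with $a(\eta)=b$ differs from $\theta$ on action $a$. Its posterior mass therefore decays exponentially, and it is drawn finitely often.

Suppose that $C(\theta)\ne\emptyset$. The process $1/p_t(\theta)$ is a nonnegative martingale under $\P^\theta$~\cite[Lemma~1]{LL16}, so $\inf_tp_t(\theta)>0$. The strong law then gives
\begin{equation}\label{eq:post}
\log p_t(\eta)=-N_b(t-1)D_b(\theta,\eta)+o(\log t)\qquad\text{for }\eta\in C(\theta).
\end{equation}
For large $t$, if $N_b(t-1)D^\sharp(\theta)>(1+\epsilon)\log t$, then action $b$ has probability at most $t^{-1-\epsilon/2}$. By the Borel--Cantelli lemma, $N_b(T)D^\sharp(\theta)\le(1+o(1))\log T$. In the other direction, Lemma~\ref{lem:recip} and \eqref{eq:post} give
\[
\frac T2\exp\big(-N_b(T)D^\sharp(\theta)-o(\log T)\big)\le\sum_{T/2\le t\le T}p_t(\theta^\sharp)=O(\log T).
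\]
Hence $N_b(T)\sim\log T/D^\sharp(\theta)$. By \eqref{eq:post} again, $p_t(\eta)$ is summable for every $\eta\in C(\theta)$ other than $\theta^\sharp$.

Thus $M_T(\eta)/\log T$ tends to $1/D^\sharp(\theta)$ if $\eta=\theta^\sharp$, and to zero for every other $\eta$ with $a(\eta)=b$. By Lemma~\ref{lem:recip}(b,c), $\E^\theta Z_T(\theta,\eta)/\log T$ has the same limit. The same reasoning applies with the roles of the two models exchanged. Insert both limits in Lemma~\ref{lem:recip}(a), sum over $\eta$, and multiply by $\Delta(\theta)$. \qed
\end{proof}

\section{Conclusions}

We have shown that the choice of prior alone makes Thompson Sampling asymptotically optimal in structured bandits with finitely many reward values. The prior mass of the true model, which governs the worst case in~\cite{LL16}, plays a different role on this scale. Any positive mass limits how often a poor but informative action can be played, so in general the best prior must give the true model none.

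Several questions remain open. Our prior uses rewards outside $\cY$, and we do not know whether every Bernoulli class has an optimal prior supported on Bernoulli models. We have not treated continuous rewards, such as the Gaussian rewards of~\cite{LS17}. It would be useful to have an optimal prior with moderate lower-order terms and a tractable posterior. Finally, we do not know the best constant in Theorem~\ref{thm:two}.

\end{document}
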